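# Optimal rate allocation in Markov decision processes with burstiness constraints

Claude

*Autonomous unpublished manuscript*

**Keywords:** Constrained Markov decision processes; Burstiness constraints; Rate allocation; Undecidability

## Abstract

A finite Markov Decision Process (MDP) with integer costs is subject to several $(\sigma,\rho)$-burstiness constraints. The burst allowances are given integers, and the rates are to be chosen so that the constraints can be met with the least total rate. We determine which sets occur as the set of optimal allocations. Up to an affine change of coordinates, they are exactly the nonempty compact sets whose complement can be enumerated by an algorithm. This holds already for costs in $\{0,1\}$ and unit bursts. In particular, there is a model in which no optimal allocation is computable. We also show that with ten constraints it is undecidable whether a given integer total rate suffices, and that the least total rate can be transcendental. The proofs rest on a construction in which three pairs of constraints run the Euclidean algorithm on their own rate.

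## 1. Introduction

A controlled process with states $s_t$, actions $a_t$ and cost functions $d_1,\dots,d_m$ obeys *$(\sigma,\rho)$-burstiness constraints* if, with probability 1,

$$\sum_{t=t_1}^{t_2} d_i(s_t,a_t)\le (t_2-t_1+1)\rho_i+\sigma_i,\qquad 0\le t_1\le t_2,\quad 1\le i\le m. \tag{1}$$

These inequalities describe flows that are policed by token buckets (Cruz, 1991). Golan & Shimkin (2024) brought them into MDP theory. They characterized the feasible policies for given parameters, and obtained a finite algorithm when the parameters lie on a grid.

In many applications the rates are themselves decisions, as when the capacity of a link is divided among several flows. We therefore ask what the least sufficient total rate $\rho_1+\dots+\rho_m$ is, and which allocations attain it. For bounds on expected discounted costs the analogous problem is a linear program (Altman, 1999), so rational data give a rational value and a rational polytope of solutions. We show that under burstiness constraints the solution set can be almost anything.

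Earlier results on choosing the parameters are positive. Heckmann, Rohmer, & Schmitt (2001) compute the cheapest token bucket for one given stream. Feasibility of (1) is an energy game with weak upper bounds (Bouyer et al., 2008; Fahrenberg et al., 2011), and Juhl, Larsen, & Raskin (2013) synthesize integer bounds for such games. Closest to our question is the work of Dong & Li (2026), which treats real rates for a single constraint with costs in $\{0,1\}$. They prove that the least feasible burst is a piecewise affine function of the rate, with integer coefficients and rational breakpoints, so the least rate at an integer burst is rational. We know of no corresponding analysis for several constraints.

Undecidability is known for timed automata with parameters (Alur, Henzinger, & Vardi, 1993; Tan & Wang, 2026) or with irrational constants (Miller, 2000). Our input contains no irrational constant. Nor can we encode a finite computation in a rational parameter, as the parametric reductions do. Insufficiency of a total rate always has a finite certificate, and rational allocations can be checked. Hardness must therefore come from integer models that force their own rates to be irrational.

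Our results are the following.

1. With ten constraints, it is undecidable whether a total rate of 5 suffices (Theorem 9).
2. The set of optimal allocations is always effectively closed (Proposition 1). Conversely, every nonempty effectively closed set in $\mathbb R^k$ is affinely equivalent to the optimal set of a model with $12k+10$ constraints (Theorem 10).
3. In some model with 22 constraints, no optimal allocation is computable, and no computable policy attains the least total rate (Corollary 11).
4. The least total rate can be transcendental (Theorem 12).

Several ingredients are classical. Pairing complementary constraints to obtain a two-sided bound is standard in energy games (Fahrenberg et al., 2011). The resulting sequences are Sturmian (Morse & Hedlund, 1940), and are familiar in queueing control (Hajek, 1985). Lemma 3 is a form of the three-gap theorem (Slater, 1967), and our refinement step is Rauzy induction for a rotation (Rauzy, 1979). Tan & Wang (2026) use Rauzy induction in a different undecidability proof. Characterizations by effective closedness have a precedent in symbolic dynamics (Hochman, 2009).

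Section 2 formulates the problem. Section 3 builds the basic device, and Section 4 assembles it into three programs. Optimal allocations are treated in Section 5, and the least total rate in Section 6. Section 7 works through an example, and Section 8 concludes.

## 2. Model and problem formulation

We recall the constrained model, and then define the allocation problem and record its elementary properties.

### 2.1. The constrained MDP

An *integer model* is an MDP with finite state and action sets, a fixed initial state, integer costs $d=(d_1,\dots,d_m)$, and integer bursts $\sigma_i\ge0$. Slot $t$ lies between times $t$ and $t+1$. A vector $\rho\in\mathbb R^m$ is *feasible* if some policy satisfies (1). It is *$T$-feasible* if some policy does so for all $t_2<T$.

We use three facts from Golan & Shimkin (2024).

- **(P1)** Let $y_0=0$ and $y_{t+1}=(y_t+d(s_t,a_t)-\rho)^+$. Then (1) is equivalent to $y_t\le\sigma$ for all $t$ (their Lemma 1).
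- **(P2)** Deterministic policies suffice for feasibility, and $\rho$ is feasible if and only if it is $T$-feasible for every $T$ (their Theorems 6, 10, 17 and 20).
- **(P3)** Feasibility of a rational $\rho$ is decidable (their Theorem 22).

### 2.2. Rate allocation

Let $R$ and $R_T$ be the sets of feasible and $T$-feasible vectors, and let $C(\rho)=\sum_i\rho_i$.

**Definition 1.** The *least total rate* is $C^*=\inf_{\rho\in R}C(\rho)$. The set of *optimal allocations* is $O=\{\rho\in R: C(\rho)=C^*\}$.

**Definition 2.** A set $K\subset\mathbb R^k$ is *effectively closed* if it is compact and some algorithm enumerates the closed boxes with rational corners that are disjoint from $K$.

Examples are the unit circle, the middle-thirds Cantor set and the Mandelbrot set.

**Proposition 1 (Basic properties).** *In every integer model:*

(i) *$R_T$ is a finite, computable union of closed orthants with rational corners.*

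(ii) *$C^*$ is attained, and can be computed to any prescribed accuracy.*

(iii) *$O$ and its coordinate projections are effectively closed.*

**Proof.** (i) There are finitely many deterministic $T$-step policies. For each of them, (1) is a finite list of rational lower bounds on the rates.

(ii) By (P2), $R=\bigcap_T R_T$ is closed. Let $M=\max|d_i(s,a)|$. Feasible rates are at least $-M$, and a constraint with $\rho_i\ge M$ is vacuous. Hence $O$ is a nonempty compact subset of $[-M,M]^m$. By (P3) we can compute the least total $C_n$ over the feasible points of $\frac1n\mathbb Z^m\cap[-M,M]^m$. Rounding up an optimal allocation gives $C^*\le C_n\le C^*+m/n$.

(iii) By compactness, a closed box $B$ misses $O$ if and only if $B\cap R_T\cap\{C\le C_n\}$ is empty for some $T$ and $n$. Each such condition is decidable by (i). A box $B\subset\mathbb R^k$ misses the projection of $O$ if and only if $B\times[-M,M]^{m-k}$ misses $O$. □

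## 3. Generators and dials

This section shows how a finite model can read the expansion of its own rate, one digit at a time. The rates are not known in advance, so the device must also be sound at rational rates, where the policy has extra freedom. From now on all costs lie in $\{0,1\}$, and all $\sigma_i=1$.

### 3.1. Programs and generators

We describe a deterministic MDP as a *program* with a finite control. In each slot the policy supplies a fixed number of bits, and the control charges costs and updates its state. The control may *reject*, by entering an absorbing state in which all costs equal 1.

A run is *valid* at $\rho$ if it satisfies the constraints and does not reject. If $C(\rho)<m$, then some rate is below 1, so a program is feasible at $\rho$ exactly when it has an infinite valid run.

Several programs on the same constraints are combined by a cost-free initial transition that selects one of them uniformly at random. We call them *branches*. Since feasible rates are nonnegative, the combined model is feasible at $\rho$ if and only if every branch is.

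The constraints are arranged in $g=m/2$ pairs, called *generators*, with rates $(\rho_j^+,\rho_j^-)$. In each slot the control puts a generator in one of three modes:

- *idle*, with costs $(0,0)$;
- *start*, with costs $(1,1)$;
- *running*, with costs $(a,1-a)$, where the policy chooses $a\in\{0,1\}$.

A generator is idle until it is started. After the start slot it runs until it is stopped, and it may be restarted only after three idle slots. Its *age* is the number of slots since its latest start, including the start slot. Its *position* is the variable $y$ of its first constraint. It is *balanced with slope $\lambda$* if its rates are $(\lambda,1-\lambda)$ and $1/3<\lambda<1/2$.

**Lemma 2 (Balanced generators).** *A balanced generator has position $1-\lambda$ at age 1. From position $x$, a bit $a$ satisfies the constraints if and only if $x+a-\lambda\in[0,1]$, and this number is then the new position. Such a bit always exists. The position at age $t$ is congruent to $-t\lambda$ modulo 1. If $\lambda$ is irrational, all positions lie in $(0,1)$ and the admissible bit is unique.*

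**Proof.** Both rates exceed $1/3$, so three idle slots bring the two variables in (P1) to zero. The start slot takes them to $(1-\lambda,\lambda)$. A running slot takes $(x,1-x)$ to $(\xi^+,(1-\xi)^+)$, where $\xi=x+a-\lambda$. Both entries are at most 1 exactly when $\xi\in[0,1]$. The remaining claims follow. □

### 3.2. Brackets and dials

Fix $\lambda\in(1/3,1/2)$. For $z=(D,P)\in\mathbb Z^2$, call $D$ the *duration* of $z$, and put $\ell(z)=P-D\lambda$. For vectors $U=(u,p)$ and $V=(v,q)$ write

$$\alpha=\ell(U),\qquad \beta=-\ell(V),\qquad \delta=\alpha+\beta .$$

The *bracket of level 0* is $U=(2,1)$, $V=(3,1)$. It has $\alpha,\beta>0$ and $\delta=\lambda$. If a bracket has $\alpha\ne\beta$, call the vector with the larger $|\ell|$ *wide*, and the other *narrow*. The bracket of the next level replaces the wide vector by $U+V$. The name of the replaced vector, $\mathsf U$ or $\mathsf V$, is the corresponding *digit* of $\lambda$.

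This refinement subtracts the smaller of $\alpha,\beta$ from the larger, so the new $\delta$ is the old $\max(\alpha,\beta)$. Every bracket satisfies $pv-qu=1$, and $\lambda$ lies in the interval $(q/v,p/u)$, of length $1/(uv)$. An irrational $\lambda$ has infinitely many digits, and its intervals shrink to $\lambda$.

A *dial* for a bracket consists of two running generators of slope $\lambda$, a *lower* one at position $x$ and an *upper* one at position $x'$, with $x'-x\equiv\delta \pmod 1$. Thus $x'-x$ is $\delta$ or $\delta-1$. In the second case we say that the dial *ticks*. The difference $x'-x$ changes only by the difference of the two bits, so the control can follow the ticks once it knows one value. Since $x\in[0,1]$,

$$x'<\delta\ \Longrightarrow\ \text{tick}\ \Longrightarrow\ x'\le\delta. \tag{2}$$

The *gap* between consecutive ticks at times $t<t'$ is the vector $z=(t'-t,P)$, where $P$ is the sum of the upper generator's bits in between. Over this gap $x'$ changes by $\ell(z)$. By (2), any consecutive gaps $z_1,\dots,z_n$ satisfy

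$$|\ell(z_1)+\dots+\ell(z_n)|\le\delta. \tag{3}$$

**Lemma 3 (Ticks and gaps).** *The following hold for a dial in any valid run.*

(i) *Any $u+v$ consecutive times include a tick.*

(ii) *Every gap is $U$, $V$, $U+V$ or $\pm(U-V)$. If $\lambda$ is irrational, every gap is $U$ or $V$.*

(iii) *Suppose that each of $n$ consecutive gaps is $U$ or $V$, and let $e$ be the number of $V$'s minus the number of $U$'s. Then $|e-n(\alpha-\beta)/\delta|\le2$.*

**Proof.** Let $\xi$ be the upper position at time $t$. If $z$ has duration $D\ge0$ and $\xi+\ell(z)\in(0,\delta)$, then this number is the upper position at time $t+D$, by Lemma 2. By (2), $t+D$ is then a tick.

(i) Let $t$ be the first of the given times. Begin with $z=(0,-1)$, so that $\xi+\ell(z)\le0$. Repeatedly add $U$ if the duration of $z$ is below $v$, and subtract $V$ otherwise. The duration stays in $[0,u+v)$, while $\xi+\ell(z)$ increases in steps of $\alpha$ or $\beta$. Its first positive value lies in $(0,\delta)$.

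(ii) Let $z=iU+jV$ be a gap that begins at $t$, so that $\xi\in[0,\delta]$. If $ij<0$, then $|i|\alpha+|j|\beta\le\delta$ by (3), and $z=\pm(U-V)$. Otherwise $i,j\ge0$, since the duration is positive.

Suppose in this case that $z\notin\{U,V,U+V\}$. We exhibit $z'$ of smaller positive duration with $\xi+\ell(z')\in(0,\delta)$, which contradicts the definition of a gap. If $j=0$, take $z'=U$, since $\xi<\xi+\alpha<\xi+i\alpha\le\delta$. If $i=0$, take $z'=V$ likewise. If $i,j\ge1$, take $z'=U$, $V$ or $U+V$ according as $\xi<\beta$, $\xi>\beta$ or $\xi=\beta$.

For irrational $\lambda$ we have $0<x'<\delta$ at every tick, which excludes $\pm(U-V)$. Also $\xi\ne\beta$, since otherwise a positive multiple of $\lambda$ would be an integer. The choice $z'\in\{U,V\}$ therefore excludes $U+V$ as well.

(iii) The sum in (3) equals $\frac12\big(n(\alpha-\beta)-e\delta\big)$. □

The vectors $U$, $V$ and $U+V$ are distinct modulo 2. By storing $U$, $V$ and the current gap modulo 2, the control can therefore classify each completed gap as $U$, $V$ or *exceptional*. All our programs reject when an exceptional gap is completed.

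### 3.3. Advancing a dial

A dial of level 0 is created by starting two generators in consecutive slots. Their positions are then $1-2\lambda$ and $1-\lambda$, and the dial is not ticking. The following procedure raises the level by one, using an idle *spare* generator of the same slope.

**Procedure ADVANCE.**

1. *Read.* From the next tick on, maintain the count $e$ of Lemma 3(iii) until $|e|=3$. Output $\mathsf U$ if $e=3$, and $\mathsf V$ if $e=-3$.
2. *Copy.* At this tick and the following ones, the policy must announce whether the gap that now begins is the vector just output. The control rejects when an announcement proves false. Let $t<t'$ be the ticks that bound the first gap with a positive announcement. Start the spare in slot $t+3$. Stop both generators of the dial at time $t'$, and restart one of them in slot $t'+3$.

The procedure ends at time $t'+4$, and the generator left idle becomes the spare. A *checked* ADVANCE is given a prescribed digit. It also rejects if it outputs the other digit, or if 40 gaps pass without reaching $t'$. Both versions need only finite control.

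When all slopes in use are irrational, the bits are determined in advance. The *canonical run* uses these bits and makes only true announcements. It has no exceptional gaps.

**Lemma 4 (Properties of ADVANCE).**

(i) *If a valid run completes ADVANCE, then $\alpha\ne\beta$ and the output is the next digit of $\lambda$. The two newly started generators form a dial for the next bracket, which is not ticking.*

(ii) *If $\lambda$ is irrational, ADVANCE is completed by the canonical run and by every infinite valid run. If moreover $4/3\le\max(\alpha,\beta)/\min(\alpha,\beta)\le3$, it takes at most 40 gaps.*

(iii) *At any slope, a checked ADVANCE occupies at most $42(u+v)$ slots of a valid run.*

**Proof.** (i) By Lemma 3(iii), $e=3$ implies $\alpha>\beta$, and $e=-3$ implies $\alpha<\beta$. Hence the gap $z$ from $t$ to $t'$ is the wide vector. At time $t'+4$ the new generators have ages $t'-t+1$ and 1. Since $|\ell(z)|<\lambda<1-\lambda$, their positions are exactly $1-\lambda+\ell(z)$ and $1-\lambda$. These differ by $\max(\alpha,\beta)$, which is the new $\delta$. The digit tells the control which generator is the upper one.

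(ii) Here $\alpha\ne\beta$, so by Lemma 3(iii) the first step ends within $\lceil5\delta/|\alpha-\beta|\rceil$ gaps. By (3), at most $\delta/\min(\alpha,\beta)$ narrow gaps occur in a row, so a wide gap follows, and it must have been announced. Under the stated bounds the two steps take at most 35 and 5 gaps.

(iii) By Lemma 3(i), the time is at most $41(u+v)+4$. □

## 4. Three programs

The first program imposes linear relations on the rates. The second forces an irrational slope, and the third computes. Throughout, $I=[7/20,9/20]$, and generators that a branch does not use stay idle.

### 4.1. Calibration

Fix a list of relations $2\lambda_j=\lambda_{j'}+\lambda_{j''}$ among the slopes, where $j'=j''$ is allowed. The *calibration program* starts all $g$ generators in slot 0 and runs them forever. Let $A_j(t)$ be the total cost charged to the first constraint of generator $j$ before time $t$. The control rejects if $2A_j-A_{j'}-A_{j''}$ leaves $[-2,2]$ for a listed relation. It also rejects if some $A_j(20n+20)-A_j(20n)$ is outside $\{7,8,9\}$.

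**Lemma 5 (Calibration).** *Every $\rho$ that is feasible for this program has $C(\rho)\ge g$. The feasible vectors with $C(\rho)=g$ are exactly those in which all generators are balanced, with slopes in $I$ that satisfy the listed relations.*

**Proof.** Let $\rho$ be feasible with $C(\rho)<2g$, and take an infinite valid run. Applied to its first $t$ slots, (1) gives

$$t(1-\rho_j^-)\le A_j(t)\le1+t\rho_j^+ . \tag{4}$$

Hence $\rho_j^++\rho_j^-\ge1$ for each $j$. If $C(\rho)=g$, equality holds for every $j$, and $A_j(t)/t\to\rho_j^+$. The checks then give the stated conditions on the slopes. Conversely, for such slopes the run with $A_j(t)=\lceil t\lambda_j\rceil$ satisfies the constraints by Lemma 2, and it passes every check. □

### 4.2. Forcing an irrational slope

Call an infinite digit sequence *regular* if it begins with $\mathsf U$ and has no three equal digits in a row.

**Lemma 6 (Regular sequences).** *Let $w$ be regular, and let $\kappa_1,\kappa_2,\dots$ be the lengths of its maximal blocks of equal digits. Let $\tau$ be the continued fraction $[\kappa_1;\kappa_2,\dots]$, and put $\theta_w=(1+\tau)/(2+3\tau)$.*

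(i) *The number $\theta_w$ is irrational, lies in $I$, and has digit sequence $w$. At this slope the canonical run passes every checked ADVANCE whose prescribed digit is correct.*

(ii) *Every bracket of $\theta_w$ satisfies $1/(uv)\le6/(u+v)^2$.*

(iii) *The sum $u+v$ at most doubles with each digit, and at least doubles with each pair $\mathsf{UV}$.*

**Proof.** (i) At level 0 we have $\alpha/\beta=\tau$. Refinement is the subtractive Euclidean algorithm, so it produces the digits $w$. Each ratio $\max(\alpha,\beta)/\min(\alpha,\beta)$ is a continued fraction with entries in $\{1,2\}$, and thus lies in $[4/3,3]$. Hence $\theta_w\in[4/11,7/18]\subset I$, and Lemma 4(ii) applies.

(ii) Each block of $\mathsf U$'s begins with $u<v$ and ends with $v<u<3v$, and symmetrically for $\mathsf V$. So $1/3\le u/v\le3$ at every level.

(iii) A digit adds $u$ or $v$ to the sum. The pair $\mathsf{UV}$ takes $(u,v)$ to $(u+v,u+2v)$. □

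The alternating sequence $\mathsf{UVUV}\cdots$ gives

$$\eta=(3-\sqrt5)/2 .$$

Its durations at level $n$ are the Fibonacci numbers $F_{n+3}$ and $F_{n+4}$, where $F_1=F_2=1$. The *pinning program* uses three generators. It creates a dial, and performs checked ADVANCEs forever with alternating digits.

**Lemma 7 (Pinning).** *Let the three generators be balanced with slope $\lambda$. The pinning program has an infinite valid run if and only if $\lambda=\eta$.*

**Proof.** An infinite valid run completes every ADVANCE, by Lemma 4(iii). By Lemma 4(i), $\lambda$ then lies in all the intervals of $\eta$. The converse is Lemma 6(i). □

### 4.3. Registers

We store two nonnegative integers $r_1,r_2$ in five generators of a common slope, arranged as two dials and a shared spare. The value $r$ is represented by a dial for the bracket of $\eta$ at level $6r$. Each dial keeps running while the other is in use. There are three operations.

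- *Reset.* Stop the dial, wait three slots, and create it anew at level 0.
- *Increment.* Perform six checked ADVANCEs with digits $(\mathsf{UV})^3$.
- *Test whether $r_1>r_2$.* Let $t<t'$ be the next two ticks of the first dial. Answer yes if and only if the second dial ticks at least three times in $(t,t']$.

**Lemma 8 (Registers).** *At any common slope, and in any valid run, these operations are executed correctly. An operation on values at most $r$ occupies $O(18^r)$ slots, with an absolute constant. At slope $\eta$, no operation causes the canonical run to reject.*

**Proof.** Increments are correct by Lemma 4(i). For the test, put $n=6r_2$. If $r_1\le r_2$, then $t'-t\le F_{n+4}<2F_{n+3}$, whereas three ticks of the second dial span at least $2F_{n+3}$ slots. If $r_1>r_2$, then $t'-t\ge F_{n+9}\ge3F_{n+5}$, and Lemma 3(i) provides three ticks.

The time bound follows from Lemmas 3(i) and 4(iii), since the sixth power of the golden ratio is below 18. The last claim is Lemma 6(i). □

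These operations simulate a two-counter machine under the usual prime-power coding. Represent counters $c_1,c_2$ by $r_1=2^{c_1}3^{c_2}5^h$, where $h$ is arbitrary. To test the counters for zero, reset $r_2$ and raise it to $r_1$, counting modulo 6. To multiply $r_1=N$ by $i/j$, where $i>j$ and $j$ divides $N$, execute

$$r_2:=0;\qquad \textbf{while } r_1>r_2\ \textbf{ do }\ \ r_1:=r_1+i-j,\ \ r_2:=r_2+i. \tag{5}$$

The loop makes $N/j$ passes and ends with $r_1=Ni/j$. The factors $2$ and $3$ increment the counters, and the factors $5/2$ and $5/3$ decrement them.

Two-counter machines simulate Turing machines step by step (Minsky, 1967, Chapter 14). Hence a program can execute any algorithm, including one that reads symbols from input streams. An input stream is supplied by a *reader*, which consists of three further generators of a common slope, forming a dial and a spare. Each read is an unchecked ADVANCE, and returns the next digit of that slope.

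## 5. Optimal allocations

We first apply these programs to the decision problem, and then to the structure of the optimal set.

### 5.1. Undecidability

**Theorem 9 (Undecidability).** *For integer models with ten constraints, costs in $\{0,1\}$ and unit bursts, it is undecidable whether $C^*\le5$. The problem is complete for the complements of recursively enumerable sets.*

**Proof.** By compactness, $C^*>5$ if and only if $R_T\cap\{C\le5\}$ is empty for some $T$. This condition is recursively enumerable by Proposition 1(i).

Given a two-counter machine, take five generators and two branches. The first calibrates all slopes to be equal. The second simulates the machine and rejects if it halts. If the machine never halts, then slope $\eta$ is feasible by Lemmas 5 and 8, so $C^*=5$. Conversely, if $C^*\le5$, then by Lemma 5 the second branch has an infinite valid run at some common slope. By Lemma 8 this run simulates the machine forever, so the machine does not halt. □

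### 5.2. The set of optimal allocations

The next theorem is the converse of Proposition 1(iii). The restriction to $I^k$ is only a normalization, since a rational scaling and translation moves any effectively closed set into this cube.

**Theorem 10 (Universality).** *Let $K\subset I^k$ be nonempty and effectively closed. There are an integer model with $m=12k+10$ constraints, costs in $\{0,1\}$ and unit bursts, and an affine map $\Phi:\mathbb R^k\to\mathbb R^m$ with $\Phi_i(\theta)=\theta_i$ for $i\le k$, such that*

$$C^*=m/2,\qquad O=\Phi(K).$$

**Proof.** *The model.* Take five generators for the registers, and two readers $(i,0)$ and $(i,1)$ for each $i\le k$. Thus $g=6k+5$.

The first branch is a calibration. It requires a common slope $\lambda_0$ for the register generators, a common slope $\lambda_{i,b}$ within each reader, and $2\lambda_{i,1}=\lambda_{i,0}+\lambda_0$. The second branch is the pinning program, on three of the register generators. By Lemmas 5 and 7, the vectors of total at most $g$ that are feasible for both branches are exactly the balanced vectors with

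$$\lambda_0=\eta,\qquad \lambda_{i,0}=\theta_i,\qquad \lambda_{i,1}=(\theta_i+\eta)/2,\qquad \theta\in I^k .$$

Denote this vector by $\Phi(\theta)$, and number the constraints so that $\Phi_i(\theta)=\theta_i$.

For each $b\in\{0,1\}^k$, add a branch that executes the following algorithm and rejects if it halts. At stage $n$ it reads one digit from each reader $(i,b_i)$. From the digits read so far, and rational bounds on $\eta$ of accuracy $1/n$, it computes a closed rational box $B_n$ that contains $\theta$. The diameters of these boxes tend to zero. The algorithm halts if $B_n$ lies within one of the first $n$ boxes enumerated for $K$ in Definition 2.

It remains to show that all these branches are feasible at $\Phi(\theta)$ exactly when $\theta\in K$.

*Points outside $K$.* Let $\theta\in I^k\setminus K$. Since $\eta$ is irrational, for each $i$ at least one of $\theta_i$ and $(\theta_i+\eta)/2$ is irrational. Choose $b$ so that all the slopes $\lambda_{i,b_i}$ are irrational. By Lemmas 4(ii) and 8, an infinite valid run of branch $b$ would complete every stage. But $\theta$ is interior to some enumerated box, so the algorithm halts. Hence this branch is infeasible.

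*Points of $K$.* Let $\theta\in K$, and suppose that some branch $b$ is infeasible at $\Phi(\theta)$. By König's lemma, for some $T$ it has no valid run of length $T$. There are finitely many runs of that length, and each is valid on a closed set of rates. So there is no valid run of length $T$ at $\Phi(\theta')$ for any $\theta'$ near $\theta$.

Choose such points $\theta^{(n)}\to\theta$ in $I^k$ at which all reader slopes are irrational. At each of them the canonical run stays valid until the algorithm halts, so the algorithm must halt within $T$ slots. Along a subsequence the run is the same, and therefore so is the final box $B$. This closed box is disjoint from $K$ and contains the points of the subsequence. It thus contains $\theta$, a contradiction. □

**Corollary 11.**

(i) *A subset of $I^k$ is a coordinate projection of the optimal set of an integer model if and only if it is nonempty and effectively closed.*

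(ii) *Every computable number in $I$, such as $1/\mathrm e$, is the first rate of the unique optimal allocation in some model with 22 constraints.*

(iii) *There is a model with 22 constraints and $C^*=11$ in which no optimal allocation is computable. No computable deterministic policy satisfies its constraints at any allocation of total 11.*

**Proof.** Part (i) combines Proposition 1 with Theorem 10. For (ii), a computable point forms an effectively closed set.

For (iii), apply the theorem to a nonempty effectively closed subset of $I$ that has no computable point. Such sets exist (Kreisel & Lacombe, 1957). A computable policy that is feasible at $\Phi(\theta)$ would make the counts $A_j(t)$ of the calibration branch computable. By (4) they determine $\theta$ to within $1/t$, which is impossible. □

**Remark 1.** The map $\Phi$ involves $\eta$, and it cannot in general have rational coefficients. Otherwise (P3) would decide which rational points belong to $K$. This fails for the effectively closed set that consists of $2/5$ and the numbers $2/5+1/(20n)$ for which the $n$th Turing machine does not halt.

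## 6. The least total rate

In the models above, $C^*$ is an integer. To make the value itself transcendental, we need an estimate that also covers unbalanced rates.

We use Theorem 1.1 of Bugeaud (2013), in the following form. If a sequence of positive integers is not eventually periodic, and has $O(n)$ distinct blocks of length $n$, then the continued fraction with these entries is transcendental.

**Theorem 12 (Transcendence).** *There is an integer model, with costs in $\{0,1\}$ and unit bursts, whose least total rate is transcendental.*

**Proof.** We begin with an auxiliary model on eight generators. Group 0 consists of five generators for the registers. Group 1 consists of three, for a further dial and its spare. One branch calibrates the slopes to be equal within each group.

The other branch proceeds in rounds. Each round first performs one register operation of the routine that sets $r_1=1$ and then doubles $r_1$ forever by (5). It then performs twelve checked ADVANCEs on group 1. Their digits are $\mathsf{UUVV}(\mathsf{UV})^4$ if the operation completed a doubling, and $(\mathsf{UV})^6$ otherwise. By Lemma 8 these digits follow one fixed regular sequence $w$. Put $\theta=\theta_w$. By Lemmas 5, 6 and 8, the balanced vector with slopes $\eta$ and $\theta$ is feasible.

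*Step 1: $\theta$ is transcendental.* Doubling $N$ takes $4N+2$ operations. Hence the sequence $(\kappa_n)$ consists of 1's, apart from infinitely many pairs $2,2$ whose spacings grow geometrically. It is not eventually periodic. Beyond the first $O(n)$ positions, a block of length $n$ meets at most one such pair, so there are $O(n)$ distinct blocks. Bugeaud's theorem shows that $\tau$, and thus $\theta$, is transcendental.

*Step 2: balanced rates.* Suppose that the second branch has a valid run of length $T$ when the two groups are balanced with slopes $\lambda_0$ and $\lambda_1$. We claim that

$$|\lambda_1-\theta|\le c/T^2 \tag{6}$$

for an absolute constant $c$.

Let $Q_j$ be the sum $u+v$ for the bracket of $\theta$ at level $12j$. By Lemma 6(iii), $32Q_{j-1}\le Q_j\le2^{12}Q_{j-1}$. The registers are at most $j$ in round $j$. By Lemmas 4(iii) and 8, this round therefore lasts $O(18^j+Q_j)=O(Q_j)$ slots. If time $T$ falls in round $j$, then $T=O(Q_{j-1})$. By Lemma 4(i), $\lambda_1$ and $\theta$ share the bracket of level $12(j-1)$, and (6) follows from Lemma 6(ii).

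*Step 3: arbitrary rates.* Let $\rho$ be feasible, and put $\varepsilon=C(\rho)-8\ge0$. Let $\rho_*$ be the first rate of a fixed generator in group 1. We claim that, for some integer $\Lambda$ independent of $\rho$,

$$\rho_*\ge\theta-\Lambda\varepsilon. \tag{7}$$

If $\varepsilon\ge1/60$, this holds with $\Lambda\ge30$, because $\rho_*\ge0$. So let $\varepsilon<1/60$, and let $T$ be a positive integer with $T^2\varepsilon<1$.

Consider one group in an infinite valid run of the calibration branch. Along a subsequence, its ratios $A_j(t)/t$ have a common limit $f\in I$. By (4), each of its intervals $[1-\rho_j^-,\rho_j^+]$ contains $f$. The lengths of these intervals, over all eight generators, sum to $\varepsilon$. Hence their union $J$ over the group is an interval of length at most $\varepsilon$ inside $(1/3,1/2)$.

Distinct fractions with denominators at most $T$ differ by at least $1/T^2$, so $J$ contains at most one of them. Let $\lambda$ be that fraction if it exists, and let $\lambda=f$ otherwise.

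For a window of $n\le T$ slots with total cost $N$, the first constraint of generator $j$ reads $(N-1)/n\le\rho_j^+$. No fraction with denominator $n$ lies in $(\lambda,\rho_j^+]$, so this implies $(N-1)/n\le\lambda$. In the same way, $(N-1)/n\le\rho_j^-$ implies $(N-1)/n\le1-\lambda$.

Apply this to both groups, obtaining slopes $\lambda_0$ and $\lambda_1$. The first $T$ slots of an infinite valid run of the second branch remain valid at these balanced rates. By (6),

$$\rho_*\ge\lambda_1-\varepsilon\ge\theta-c/T^2-\varepsilon .$$

If $\varepsilon>0$, we may take $T\ge1/(2\sqrt\varepsilon)$. If $\varepsilon=0$, we let $T\to\infty$. This proves (7) for $\Lambda\ge\max(30,4c+1)$.

*Step 4: the final model.* By (7), every feasible $\rho$ satisfies $\Lambda C(\rho)+\rho_*\ge8\Lambda+\theta$, with equality at the slopes $\eta$ and $\theta$. Replace the constraint of $\rho_*$ by $\Lambda+1$ identical copies, and every other constraint by $\Lambda$ copies. Only the smallest rate among the copies of a constraint affects feasibility. The new model therefore has $C^*=8\Lambda+\theta$. □

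## 7. An illustrative example

The smallest of our constructions has three generators and two branches: calibration with equal slopes, and pinning. By Lemmas 5 and 7 it has $C^*=3$, and its only optimal allocation is

$$(\eta,\,1-\eta,\,\eta,\,1-\eta,\,\eta,\,1-\eta),\qquad \eta=0.381966\ldots$$

Thus with six constraints, no rational grid contains an optimal allocation, although all the data and the optimal value are integers.

Table 1 follows the first ADVANCE of the pinning branch. The dial's generators are started in slots 0 and 1. Here $\alpha\approx0.236$, $\beta\approx0.146$ and $\delta\approx0.382$.

**Table 1.** Ticks of the dial of level 0 at slope $\eta$.

| Time | 3 | 6 | 8 | 11 | 14 | 16 | 19 | 21 | 24 | 27 | 29 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| Position $x'$ | .236 | .090 | .326 | .180 | .034 | .271 | .125 | .361 | .215 | .069 | .305 |
| Completed gap | | $V$ | $U$ | $V$ | $V$ | $U$ | $V$ | $U$ | $V$ | $V$ | $U$ |
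| Count $e$ | 0 | 1 | 0 | 1 | 2 | 1 | 2 | 1 | 2 | 3 | |

At time 27 the count reaches 3 and the digit $\mathsf U$ is output, which certifies that the slope is below $2/5$. The next gap is wide, so new generators are started in slots 30 and 32. At time 33 their positions are about $0.854$ and $0.618$. They form a dial for the bracket $U=(5,2)$, $V=(3,1)$, with $\delta\approx0.236$.

## 8. Conclusion

We have characterized the optimal rate allocations of finite MDPs with integer costs and bursts. Apart from being nonempty and effectively closed, the optimal set is arbitrary up to affine equivalence. Whether a given total rate suffices is undecidable, and the least total rate can be transcendental. It can nevertheless be approximated to any accuracy by a feasible rational allocation, so restricting the rates to a grid remains a sound approximation.

The numbers of constraints in our constructions are not claimed to be minimal. We do not know whether two constraints always admit a rational optimal allocation, or how few constraints suffice for undecidability. A description of the real numbers that occur as $C^*$ is also open.

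## References

Altman, E. (1999). *Constrained Markov decision processes*. CRC Press.

Alur, R., Henzinger, T. A., & Vardi, M. Y. (1993). Parametric real-time reasoning. In *Proceedings of STOC* (pp. 592–601).

Bouyer, P., Fahrenberg, U., Larsen, K. G., Markey, N., & Srba, J. (2008). Infinite runs in weighted timed automata with energy constraints. In *Proceedings of FORMATS* (pp. 33–47).

Bugeaud, Y. (2013). Automatic continued fractions are transcendental or quadratic. *Annales Scientifiques de l'École Normale Supérieure, 46*(6), 1005–1022.

Cruz, R. L. (1991). A calculus for network delay. I. Network elements in isolation. *IEEE Transactions on Information Theory, 37*(1), 114–131.

Dong, L., & Li, Z. (2026). Rate–burst safety languages: The Farey structure of the burst boundary and discrimination under erasures. arXiv:2611.28606.

Fahrenberg, U., Juhl, L., Larsen, K. G., & Srba, J. (2011). Energy games in multiweighted automata. In *Proceedings of ICTAC* (pp. 95–115).

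Golan, M., & Shimkin, N. (2024). Markov decision processes with burstiness constraints. *European Journal of Operational Research*. doi:10.1016/j.ejor.2023.07.045.

Hajek, B. (1985). Extremal splittings of point processes. *Mathematics of Operations Research, 10*(4), 543–556.

Heckmann, O., Rohmer, F., & Schmitt, J. (2001). *The token bucket allocation and reallocation problems*. KOM Technical Report 12/2001, Darmstadt University of Technology.

Hochman, M. (2009). On the dynamics and recursive properties of multidimensional symbolic systems. *Inventiones Mathematicae, 176*, 131–167.

Juhl, L., Larsen, K. G., & Raskin, J.-F. (2013). Optimal bounds for multiweighted and parametrised energy games. In *Theories of programming and formal methods* (pp. 244–255). Springer.

Kreisel, G., & Lacombe, D. (1957). Ensembles récursivement mesurables et ensembles récursivement ouverts ou fermés. *Comptes Rendus de l'Académie des Sciences, 245*, 1106–1109.

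Miller, J. S. (2000). Decidability and complexity results for timed automata and semi-linear hybrid automata. In *Hybrid systems: Computation and control*. Springer.

Minsky, M. L. (1967). *Computation: Finite and infinite machines*. Prentice-Hall.

Morse, M., & Hedlund, G. A. (1940). Symbolic dynamics II. Sturmian trajectories. *American Journal of Mathematics, 62*, 1–42.

Rauzy, G. (1979). Échanges d'intervalles et transformations induites. *Acta Arithmetica, 34*, 315–328.

Slater, N. B. (1967). Gaps and steps for the sequence $n\theta$ mod 1. *Proceedings of the Cambridge Philosophical Society, 63*, 1115–1123.

Tan, H., & Wang, X. (2026). Discrete-time reachability in parametric timed automata is undecidable with two clocks and two parameters. arXiv:2612.39773.
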